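# On the Capacity-Distortion Tradeoff of Binary "Beam-Pointing" Channels: The Multipath Case for Large Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A millimeter-wave link must find its propagation paths while it carries data. For the binary beam-pointing (BBP) channel with one path, Li and Caire showed that a single strategy attains both the capacity and the minimum state estimation error. We study this question for $k$ paths among $M$ directions, with beams of at most $B$ directions. The paths have equal gains, the output counts the illuminated paths, the feedback is noiseless, and the receiver knows the state. Let $M\to\infty$, $k=M^{\theta+o(1)}$ and $B=M^{\beta+o(1)}$, with $\theta<1$, $\beta\ne\theta$ and $\beta+\theta\ne1$. We identify the acquisition time $L^\star$ and show that, for block length $\tau L^\star$ with $\tau$ fixed, the minimum normalized Hamming distortion tends to $\max(0,1-\tau)$. At every larger distortion we determine the capacity up to an additive $o(1)$. There are four regimes. In two of them sensing is free. In the other two it can cost rate, through competition for power in one and for time in the other. For fixed $k$ and $B$, and blocks lasting a fixed fraction of one beam sweep, we show that the tradeoff is asymptotically trivial only if $k=1$.

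## I. Introduction

Communication at millimeter-wave (mmWave) frequencies relies on beamforming. The signal reaches the receiver along paths that occupy a small part of the angular domain [1], and the base station must learn their angles of departure (AoDs). Beam acquisition is usually designed as a separate phase [2], [3]. In joint communication and sensing (JCAS), the backscatter of the data signal serves this purpose, and the fundamental limit is a capacity-distortion function [4].

The AoDs stay constant over many slots, so the channel has in-block memory (iBM) [5]. Li and Caire introduced the BBP channel to model this. They found its capacity [6] and its minimum distortion [7], and showed that both are attained together (see also [8]). Later work gives bounds for a Gaussian version [9], [10] and for secrecy [11]. In all of these works the receiver is reached by one path. Once that path is hit, data can flow at full rate and no other path remains to be searched for. It is therefore unclear whether free sensing is a property of beam pointing or only of the single path.

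With several paths, the sensing task alone is quantitative group testing, or coin weighing [12]. For $k=M^\theta$ and unrestricted pools, its non-adaptive threshold is $2k(1-\theta)/\theta$ [13]–[15]. Adaptive algorithms are given in [16], and the case $k=2$ is treated in [17]. These results involve neither a peak constraint nor a message.

*Contribution:* We determine the large-array capacity-distortion function of the noiseless, equal-gain, $k$-path BBP channel up to $o(1)$ nats per slot. The result holds under the polynomial scalings stated in the abstract, for blocks on the scale of the acquisition time (Theorem 1). For wide beams, the converse jointly bounds the number of paths inside any beam and the number eventually located. The matching strategy superimposes searches at several angular resolutions in one beam. Theorem 2 shows that, at fixed $B$, two paths already create a tradeoff.

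*Notations:* We write $[M]=\{1,\dots,M\}$ and $[x]^+=\max(0,x)$. Binary vectors are identified with their supports. Rates are in nats, $h$ is the binary entropy, and $\mathrm{Bin}(k,p)$ is a binomial random variable. Asymptotic notation refers to $M\to\infty$.

## II. System Model

The state $S$ is a uniformly random $k$-subset of $[M]$. It is constant over a block of $L$ slots and i.i.d. across blocks. In slot $t$ the transmitter illuminates a beam $X_t\subseteq[M]$ with $|X_t|\le B$, and the output is

$$Y_t=S^TX_t=|S\cap X_t|.$$

The receiver knows $S$. The transmitter learns $Y_t$ with unit delay, and at the end of each block it outputs a $k$-subset $\hat S$. The distortion is the Hamming distance divided by $2k$:

$$d(S,\hat S)=1-|S\cap\hat S|/k.$$

For $k=1$ this is the model of [7]. We put $n=\min(B,k)$, so that $0\le Y_t\le n$.

**Definition 1.** The capacity-distortion function $C(D)$ is the supremum of the rates achievable, as the number of blocks grows, with vanishing error probability and limiting average distortion at most $D$. The least feasible $D$ is denoted by $D_{\min}$.

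A *strategy* $u$ maps each $y^{t-1}$ to an admissible beam and each $y^L$ to an estimate. Throughout, $U$ is a random strategy independent of $S$. The following standard lemma is in the spirit of [4], [5].

**Lemma 1.** $C(D)=\max\{H(Y^L|S)/L:\ \mathbb E\,d(S,\hat S)\le D\}$, where the maximum is over the law of $U$.

*Proof:* The map $U\mapsto(S,Y^L)$ is a discrete memoryless channel with input cost $\mathbb E[d\,|\,U=u]$, and $I(U;S,Y^L)=H(Y^L|S)$. This gives achievability.

Conversely, in a code over $\ell$ blocks, the message and the earlier blocks determine a strategy $U_i$ independent of $S_i$. Fano's inequality gives $\ell L(R-\epsilon_\ell)\le\sum_iH(Y_i^L|S_i)$ with $\epsilon_\ell\to0$. The entropy is concave and continuous in the law of $U$, and the distortion is linear in it. Averaging the laws and using compactness finishes the proof. ∎

## III. Main Results

We first state the capacity-distortion function. We then prove the converse, give the transmission strategies, and treat fixed $k$ and $B$.

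### A. Capacity-Distortion Function

Assume that

$$k=M^{\theta+o(1)},\quad B=M^{\beta+o(1)},\quad \theta\in[0,1),\ \ \beta\in[0,1],\quad \beta\ne\theta,\quad\beta+\theta\ne1. \tag{1}$$

Call the beams *narrow* if $\beta+\theta<1$ and *wide* if $\beta+\theta>1$. Define

$$L^\star=\frac MB\ \ \text{(narrow)},\qquad L^\star=\frac{2(1-\theta)}{\min(\theta,\beta)}\,k\ \ \text{(wide)}.$$

Let $\varphi(s)=\mathbb E\ln\big(1+\mathrm{Bin}(k,\min(s,1))\big)$. Let $H_B(w)$ be the largest entropy of a law on $\{0,\dots,B\}$ with mean at most $wB$.

**Theorem 1.** *Assume (1), fix $\tau>0$, and let $L=\lceil\tau L^\star\rceil$. Then $D_{\min}\to[1-\tau]^+$. For every fixed $D\in([1-\tau]^+,1]$, with $f=1-D$, the function $C(D)$ is as follows.*

| Case | Regime | $C(D)$, up to an additive $o(1)$ |
|---|---|---|
| (a) | narrow, $\beta>\theta$ | $\frac1\tau\int_0^\tau\varphi(s)\,ds$ |
| (b) | narrow, $\beta<\theta$ | $H_B(1-f/\tau)$ |
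| (c) | wide, $\beta<\theta$ | $\ln B$ |
| (d) | wide, $\beta>\theta$ | $\ln(gk)-\gamma g/\tau$ |

*In (d),*

$$\gamma=\frac{1-\beta}{1-\theta},\qquad g=\min\Big\{1,\frac{\tau-(1-\gamma)f}{\gamma}\Big\},$$

*with $g=1$ if $\gamma=0$.*

**Remark 1.** Sensing is asymptotically free in (a), which includes $k=1$, and in (c).

In (b), data and search compete for the $B$ directions. Sensing is free exactly when $f\le\tau/2$.

In (d), a path can carry data once it is confined to about $B/k$ directions, whereas the estimator needs its exact direction. Communication favors confining many paths, and sensing favors resolving fewer paths completely. There is a strict tradeoff exactly when $\beta<1$ and $\tau<1$. For $\tau\le\gamma$, approaching the minimum distortion costs $\ln(1/\gamma)-1+\gamma$ nats per slot.

**Remark 2.** Suppose the estimate is formed from a pilot phase of fixed length that carries no data. By Theorem 1 this phase needs $(f-o(1))L^\star$ slots, so the rate is at most $(1-f/\tau+o(1))\ln(1+n)$. JCAS achieves $\ln n-O(1)$.

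### B. Converse

*1) Narrow beams.* Fix a strategy. List the directions in the order in which they are first illuminated, then the unlisted elements of $\hat S$, then all others, breaking ties by index. Let $Z_v$ indicate that the $v$-th listed direction is in $S$. Put $N(v)=Z_1+\dots+Z_v$, with $N(v)=k$ for $v\ge M$. Let $V_t$ be the number of distinct directions illuminated in the first $t$ slots.

**Lemma 2.** *The string $Z$ is uniform on the binary strings of length $M$ and weight $k$. Moreover,*

$$Y_t\le N(tB),\qquad |S\cap\hat S|\le N(V_L+k),\qquad V_t+\sum_{s\le t}Y_s\le tB+k. \tag{2}$$

*Proof:* The $v$-th listed direction is a function of $Z^{v-1}$. Hence $S\mapsto Z$ is injective, and so it is a bijection of the strings of weight $k$. The first two inequalities follow from the ordering. In the third, an illumination is counted twice on the left only if it is the first illumination of a path. ∎

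Since $V_L\le LB$, we have $\mathbb E|S\cap\hat S|/k\le(LB+k)/M$. Thus $D_{\min}\ge1-\tau-o(1)$.

In case (a), $H(Z)\le k\ln M=o(L)$, and therefore

$$H(Y^L|S)\le H(Z)+\sum_tH(Y_t|Z)\le o(L)+\sum_t\mathbb E\ln(1+N(tB)).$$

Sampling $k$ positions with and without replacement can be coupled to differ with probability at most $k^2/M$. Here $\theta<1/2$, so uniformly in $v$,

$$\mathbb E\ln(1+N(v))=\varphi(v/M)+o(1). \tag{3}$$

The function $\varphi$ is monotone and at most $\ln(k+1)$. Comparing the sum with the integral gives the upper bound in (a).

In case (b), $k\to\infty$ and $\operatorname{Var}N(v)\le k$. Chebyshev's inequality on a grid, together with monotonicity, gives $\mathbb E\max_{v\le M}|N(v)/k-v/M|\to0$. Put $w=\sum_t\mathbb EY_t/(LB)$. By (2),

$$f\le\mathbb EV_L/M+o(1)\le\tau(1-w)+o(1).$$

Concavity of entropy gives $H(Y^L|S)\le LH_B(w)$. The function $H_B$ is concave and nondecreasing, and $\ln(wB)\le H_B(w)\le\ln(2B)$ for $w\le1$. It is therefore Lipschitz on $[w_0,1]$ for each $w_0>0$, uniformly in $B$. This gives the upper bound in (b).

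*2) Wide beams.* Put $\mu_t=\mathbb E[Y_t|U,Y^{t-1}]$ and $\xi_t=Y_t-\mu_t$. The output ranges up to $n$, but the transmitter can typically predict it to within about $\sqrt n$. The next lemma makes this precise. Its proof is a relative of the dependence-balance arguments of [18], [19].

**Lemma 3.** *Every random strategy satisfies $\sum_t\mathbb E\xi_t^2\le2nk\ln M$.*

*Proof:* Let $A$ be a uniformly chosen element of $S$. The event $A\in X_t$ has conditional probability $\mu_t/k$ given $(U,Y^{t-1})$, and $Y_t/k$ given $(U,Y^t)$. Both are at most $n/k$. By Taylor's theorem, the binary divergence satisfies $\mathrm{kl}(p\|q)\ge(p-q)^2/(2\max(p,q))$. Hence

$$I(A;Y_t|U,Y^{t-1})\ge\mathbb E\,\mathrm{kl}(Y_t/k\,\|\,\mu_t/k)\ge\frac{\mathbb E\xi_t^2}{2nk}.$$

The left sides sum to at most $H(A)=\ln M$. ∎

**Lemma 4.** *Let the beams be wide, put $F=|S\cap\hat S|/k$, and fix $\epsilon>0$. There is an event $G$, with $\mathbb P(G)\to1$ uniformly over strategies, on which $F\le\tau+\epsilon$. If $\beta>\theta$, then on $G$ we also have, for all $t\le L$,*

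$$\gamma\frac{Y_t}{k}\le\frac t{L^\star}+\epsilon,\qquad \gamma\frac{Y_t}{k}+(1-\gamma)F\le\tau+\epsilon. \tag{4}$$

*Proof:* Let $\Lambda=(1-\theta)k\ln M$, so that $L^\star\ln\sqrt n=(1+o(1))\Lambda$. For each strategy $u$, give each possible output sequence the weight

$$\omega(y^t)=\prod_{s\le t}\frac1{5\sqrt n\,\big(1+(y_s-\mu_s)^2/n\big)}.$$

Since $\sum_{y\in\mathbb Z}(1+(y-\mu)^2/n)^{-1}\le1+\pi\sqrt n$, these weights sum to at most one for each $t$. Therefore the set

$$\mathcal T_t=\{y^t:\ \omega(y^t)\ge e^{-(t/L^\star+\epsilon/2)\Lambda}\}$$

has at most $e^{(t/L^\star+\epsilon/2)\Lambda}$ elements. By Jensen's inequality, Lemma 3 and $L=\Theta(k)$,

$$\mathbb E\sum_{s\le L}\ln(1+\xi_s^2/n)\le L\ln\Big(1+\frac{2k\ln M}L\Big)=o(\Lambda).$$

By Markov's inequality, with probability tending to one, $Y^t\in\mathcal T_t$ for all $t\le L$.

Next fix sets $\hat s$ and $x$ with $|\hat s|=k$ and $|x|\le B$, and integers $0\le i,j\le k$. Label the paths in random order. A union bound over the labels gives

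$$\mathbb P(|S\cap\hat s|\ge i)\le2^k\Big(\frac k{M-k}\Big)^i=e^{-i\Lambda/k+o(\Lambda)}. \tag{5}$$

If $\beta>\theta$, we also have

$$\mathbb P(|S\cap\hat s|\ge i,\ |S\cap x|\ge j)\le e^{-(\gamma j+(1-\gamma)i)\Lambda/k+o(\Lambda)}. \tag{6}$$

For $j<i$ this follows from (5). For $j\ge i$, some $i$ paths lie in $\hat s$ and $j-i$ other paths lie in $x$. This has probability at most $3^k(\frac k{M-k})^i(\frac B{M-k})^{j-i}$, which gives (6).

Given $u$, the sequence $y^t$ determines $X_t$, and $y^L$ determines $\hat S$ and all beams. We take three union bounds:

- (5) over $\mathcal T_L$, for the bound on $F$;
- (6) with $i=0$ over $\mathcal T_t$, for the first inequality in (4);
- (6) over $\mathcal T_L$, for the second.

There are polynomially many triples $(t,i,j)$. Hence the probability that $Y^t\in\mathcal T_t$ for all $t$ and some claimed inequality fails is at most $e^{-\epsilon\Lambda/2+o(\Lambda)}$. ∎

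Lemma 4 gives $D_{\min}\ge1-\tau-o(1)$. The upper bounds in (c), and in (d) with $\gamma=0$, follow from $H(Y_t)\le\ln(1+n)$.

Consider (d) with $\gamma>0$. On $G$ we have $Y_t\le k\psi_t(F)$, where

$$\psi_t(x)=\min\Big\{1,\ \frac{t/L^\star+\epsilon}\gamma,\ \frac{\tau+\epsilon-(1-\gamma)x}\gamma\Big\}.$$

For $x\le\tau+\epsilon$, this function is bounded away from zero, and its logarithm is concave and nonincreasing. Condition on $(\mathbf 1_G,F)$, which has entropy $O(\ln k)$, and use $Y_t\le k$ outside $G$. This yields

$$\frac{H(Y^L|S)}L\le\ln k+\frac1L\sum_t\mathbb E[\ln\psi_t(F)\,|\,G]+o(1).$$

Since $\mathbb E[F|G]\ge f-o(1)$, Jensen's inequality lets us replace $F$ by $f$. Letting $M\to\infty$ and then $\epsilon\to0$, we obtain

$$\limsup\,(C(D)-\ln k)\le\frac1\tau\int_0^\tau\ln\min\{g,s/\gamma\}\,ds=\ln g-\frac{\gamma g}\tau, \tag{7}$$

where the equality uses $\gamma g\le\tau$. The converse is complete.

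### C. Transmission Strategy

In every strategy below, $\hat S$ consists of the located paths, padded arbitrarily to size $k$.

*1) Narrow beams.* The transmitter sweeps the directions in index order. In a *sweep slot* it illuminates some fresh directions, as long as any remain, together with $Q_t$ located paths. The integer $Q_t$ is the data symbol. If $Y_t>Q_t$, it pauses and locates the newly hit paths by bisection. The pauses last at most $L_1=k\lceil\log_2M\rceil$ slots in total, and $L_1/L=M^{-\Omega(1)}$.

In case (a), each sweep slot covers $B-k$ fresh directions, and $Q_t$ is uniform between zero and the number of located paths. Given $S$, the search is deterministic and the outputs determine the data. By (3),

$$H(Y^L|S)\ge\sum_{j=0}^{L-L_1-1}\varphi\Big(\frac{j(B-k)}M\Big)-o(L).$$

Both $L_1/L$ and $k/B$ are $M^{-\Omega(1)}$, so this attains the rate in (a). The distortion tends to $[1-\tau]^+$.

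In case (b), choose $f'$ with $f<f'<\min(1,\tau)$, and put $w=1-f'/\tau$. The first $L_0=\lceil L/\ln^2M\rceil$ sweep slots carry no data and cover $B$ directions each. Since $\theta>\beta$, Chebyshev's inequality shows that they find at least $B$ paths, except with probability $M^{-\Omega(1)}$. If they do not, the transmitter stays silent. Otherwise it draws the later $Q_t$ independently from the law attaining $H_B(w)$ and covers $B-Q_t$ fresh directions per sweep slot.

By the law of large numbers, the first $(f'-o(1))M$ directions are resolved with probability tending to one. The distortion is thus below $D$ for large $M$. The data can be recovered from $S$, $Y^L$ and the slot in which each path is first hit. Therefore

$$H(Y^L|S)\ge(1-M^{-\Omega(1)})(L-L_0-L_1)H_B(w)-k\ln(L+1)=L\big(H_B(w)-o(1)\big).$$

Letting $f'\downarrow f$ and using the uniform Lipschitz bound proves (b).

*2) Wide beams.* A beam chosen without feedback has output variance at most $Bk/M$. For $\beta<1$ this is far below what Lemma 3 allows. To close the gap, we let a single beam refine different sectors at different resolutions. Refining many paths in parallel is an idea from coin weighing [16], and the staggered schedule resembles block-Markov superposition coding [20].

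A *sector* is a dyadic interval of $\sigma$ directions, where $\sigma$ is the largest power of two not exceeding $M/\ln^3M$. There are $P=\lfloor M/\sigma\rfloor$ complete sectors, each containing $\kappa=k\sigma/M=M^{\theta+o(1)}$ paths on average. Call $S$ *regular* if each of them contains $\kappa(1\pm1/\ln M)$ paths. By Chebyshev's inequality, this fails with probability $M^{-\Omega(1)}$.

For $0\le e\le1-\theta$, an *$e$-cell* is a dyadic interval of $2^{\lfloor e\log_2M\rfloor}$ directions. The *$e$-profile* of a sector is the vector of path counts in its $e$-cells. Its *$e$-list* consists of its occupied $e$-cells if $e<1-\theta$, and of all its $e$-cells if $e=1-\theta$. Thus the $(1-\theta)$-lists are known in advance. For regular $S$, every list has at most $M^{\theta+o(1)}$ cells.

**Lemma 5.** *Let the beams be wide. Fix $0\le b<a\le1-\theta$ and*

$$\alpha>\frac{2(a-b)}{\min(\theta,\beta-b)}.$$

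*Divide time into frames of $T=\lceil\alpha\kappa\rceil$ slots. There are a constant $J$ and a randomized procedure, using at most $B'=B/\ln M$ directions per slot, with the following property. Given the $a$-lists of a sequence of distinct sectors, it illuminates the $i$-th sector only in frames $i,\dots,i+J-1$ and then returns its $b$-profile. For every regular $S$, it fails with probability at most $M^{-\Omega(1)}$.*

*Proof:* *Resolutions.* Since $a<\beta$, the ratio $(a-e)/\min(\theta,\beta-e)$ is nonincreasing on $[b,a]$. Hence $\frac\alpha2\min(\theta,\beta-e)-(a-e)$ has a positive minimum on that interval. Choose $J$ so that $\delta=(a-b)/J$ is below this minimum. Put $a_j=a-j\delta$ and $\rho_j=\min(\theta,\beta-a_{j-1})$. Then

$$\alpha\rho_j/2>j\delta,\qquad j\in[J]. \tag{8}$$

*Beams.* In frame $i$, stage $j$ works on sector $i-j+1$, if that sector exists. It holds the $a_{j-1}$-list and must find the $a_j$-profile. Its *candidates* are the $a_j$-cells inside the list. There are at most $M^{\theta+\delta+o(1)}$ candidates. They cover at most $m_j$ directions, where $m_j=\sigma$ if $a_{j-1}=1-\theta$ and $m_j=2\kappa M^{a_{j-1}}$ otherwise.

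In each slot, illuminate every candidate of every stage $j$ independently with probability

$$p_j=\min\{1/2,\ B'/(2Jm_j)\}.$$

Since $m_j=M^{\theta+a_{j-1}+o(1)}$, we have $p_j\kappa=M^{\rho_j+o(1)}$. The mean beam size is at most $B'/2$, and each cell has at most $M^a$ directions. By Chernoff's bound, a beam exceeds $B'$ with probability at most $\exp(-B'/(6M^a))=\exp(-M^{\Omega(1)})$. The procedure aborts instead of sending such a beam.

*Decoding.* A *hypothesis* assigns nonnegative counts to the candidates of all stages, with total at most $\bar\kappa=\lfloor\kappa(1+1/\ln M)\rfloor$ per stage. The procedure returns the unique hypothesis consistent with the $T$ outputs of the frame, and aborts if there is no unique one. Assume that the earlier frames were decoded correctly, so that the truth is a hypothesis.

Suppose a hypothesis is wrong in $r$ candidates of a stage with illumination probability $p$. Generate each illumination by first activating the cell with probability $2p$ and then tossing a fair coin. If $m$ wrong cells are active, the Erdős–Littlewood–Offord inequality [21] bounds the probability of predicting the output correctly by $2^{-m}\binom m{\lfloor m/2\rfloor}\le(m+1)^{-1/2}$. Also,

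$$\mathbb E\frac1{m+1}=\int_0^1(1-2px)^r\,dx\le\frac{1-\exp(-2pr)}{2pr}\le\frac1{1+pr}.$$

By Jensen's inequality and independence across slots, a hypothesis with $r_j$ wrong cells at stage $j$ survives the frame with probability at most

$$\min_j\,(1+p_jr_j)^{-T/2}. \tag{9}$$

A stage with $c$ candidates has $\binom{c+\bar\kappa}{\bar\kappa}\le M^{(\delta+o(1))\kappa}$ assignments. At most $M^{2r}$ of them have exactly $r$ wrong cells. Put $r_0=\kappa/\ln^2M$ and distinguish two cases.

First, suppose that some $r_j$ exceeds $r_0$, and let $j$ be the largest such index. The stages after $j$ contribute $M^{o(\kappa)}$ choices, so there are at most $M^{(j\delta+o(1))\kappa}$ such hypotheses. By (9), each survives with probability at most $M^{-(\alpha\rho_j/2-o(1))\kappa}$. By (8), the total is $M^{-\Omega(\kappa)}$.

Second, suppose that $r=\max_jr_j$ lies in $[1,r_0]$. There are at most $M^{3Jr}$ such hypotheses. Put $p=\min_jp_j$. We have $pT\ge M^{\Omega(1)}$ and $T\ge\alpha r\ln^2M$, so (9) is at most

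$$\exp\big(-\tfrac T4\min(pr,1)\big)\le\exp\big(-\tfrac\alpha4r\ln^2M\big).$$

Summing over these hypotheses and over $r$ gives $\exp(-\Omega(\ln^2M))$. A union bound over at most $P+J$ frames completes the proof. ∎

We superimpose data on this procedure as follows. In slot $t$, select $K_t$ disjoint cells that are known to hold one path each, lie outside the sectors being refined, and have total size at most $B-B'$. Illuminate $Q_t$ of them, with $Q_t$ uniform on $\{0,\dots,K_t\}$, and pass $Y_t-Q_t$ to the sensing procedure.

As long as that procedure makes no error, its evolution depends only on $S$ and on its own randomness. Conditioned on these and on success, the outputs determine the data. Since conditioning reduces entropy,

$$H(Y^L|S)\ge\mathbb E\Big[\mathbf 1_{\rm success}\sum_t\ln(1+K_t)\Big]. \tag{10}$$

In case (c), apply Lemma 5 with $a=1-\theta$, $b=0$ and $\alpha=(1+\epsilon)L^\star/k$. After $JT=O(L/\ln^3M)$ slots, at least $\kappa/2>B$ paths are located. From then on we take $K_t=\lfloor B-B'\rfloor$, so (10) gives the rate $\ln B-o(1)$. The located fraction tends to $\min(1,\tau/(1+\epsilon))$, which exceeds $f$ for small $\epsilon$.

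In case (d), $f<\min(1,\tau)$ implies $g>f$. We can therefore choose $f<f'<g'<g$ and $0<\epsilon<\beta-\theta$, with $g-g'$ and $\epsilon$ arbitrarily small, such that

$$\gamma'g'+(1-\gamma)f'<\tau,\qquad\text{where }\gamma'=\gamma+\frac{2\epsilon}{1-\theta}. \tag{11}$$

Put $e^\star=\beta-\theta-\epsilon$. For large $M$, any $k$ of the $e^\star$-cells fit within the budget $B-B'$. Since $e^\star<1-\theta$, the expected number of paths that share an $e^\star$-cell with another path is $kM^{-\Omega(1)}$. Except with probability $M^{-\Omega(1)}$, this number is below $\kappa/\ln M$. The strategy has three phases.

1. *Confine.* Apply Lemma 5 to $\lfloor g'P\rfloor$ sectors, with $(a,b)=(1-\theta,e^\star)$ and $\alpha=\gamma'L^\star/k=2(1-\beta+2\epsilon)/\theta$. This takes $(\gamma'g'+o(1))L^\star$ slots.
2. *Resolve.* Apply Lemma 5 to $\lfloor f'P\rfloor$ of these sectors, with $(a,b)=(e^\star,0)$ and $\alpha=(1-\gamma)L^\star/k=2(\beta-\theta)/\theta$. This takes $((1-\gamma)f'+o(1))L^\star$ slots.
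3. *Transmit.* Use the remaining slots for data only.

By (11) the phases fit in the block, and the distortion is at most $1-f'+o(1)<D$. In all three phases, data use the singly occupied $e^\star$-cells of the confined sectors, omitting the at most $J$ sectors being refined. Since $T=O(L/\ln^3M)$, on success we have, uniformly for $t\ge L/\ln^2M$,

$$K_t\ge(1-o(1))\,k\min\Big\{g',\frac t{\gamma'L^\star}\Big\}.$$

The earlier slots and the failure event cost $o(1)$ in rate. By (10) and the integral in (7), the rate is at least $\ln(g'k)-\gamma'g'/\tau-o(1)$. Letting $g'\to g$ and $\epsilon\to0$ proves (d).

In all four cases every $D>[1-\tau]^+$ is feasible for large $M$. Together with the converse, this completes the proof of Theorem 1. ∎

### D. A Fixed Number of Paths

Theorem 1(a) covers fixed $k$ when $0<\beta<1$. The behavior changes when $B$ is also fixed.

**Theorem 2.** *Fix $k,B\ge1$ and $\tau\in(0,1]$. Let $L=\lceil\tau M/B\rceil$ and*

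$$R_0=\frac{\tau^k}{k+1}\ln(1+\min(B,k)).$$

*Then $D_{\min}\to1-\tau$, and both $\liminf_MC(D)$ and $\limsup_MC(D)$ tend to $R_0$ as $D\downarrow1-\tau$. The unconstrained capacity satisfies $C(1)\to R_0$ if $k=1$, and $\liminf_MC(1)>R_0$ if $k\ge2$.*

*Proof:* *Achievability.* Sweep at full power, with bisection pauses, until all paths are located. Then send uniform symbols from $\{0,\dots,n\}$. The position of the last path, divided by $M$, has limiting distribution function $s^k$. The rate therefore tends to $\tau^{-1}\ln(1+n)\int_0^\tau s^k\,ds=R_0$. The distortion tends to $1-\tau$, which is optimal by Lemma 2.

*Converse.* Suppose the distortion is at most $1-\tau+\epsilon^2$. By Lemma 2,

$$\mathbb E[N(LB+k)-N(V_L+k)]\le k\epsilon^2+o(1). \tag{12}$$

Let $t_0$ be the first slot with $tB-V_t\ge\epsilon M$. Let $E$ be the event that $t_0\le L$ and $N(V_{t_0})<k$. On $E$ we have $V_L\le LB-\epsilon M$.

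Given $U$ and the entries of $Z$ exposed by slot $t_0$, the remaining entries are uniformly arranged, and on $E$ they include a one. Because $\tau\le1$, the interval $(LB-\epsilon M+k,\,LB+k]$ contains at least $\epsilon M-O(1)$ of these positions. The left side of (12) is thus at least $(\epsilon-o(1))\mathbb P(E)$, so $\mathbb P(E)\le k\epsilon+o(1)$.

Let $t_1$ be the first slot with $N(V_t)=k$, or $L+1$ if there is none. Outside $E$, (2) gives $\sum_{t<t_1}Y_t\le\epsilon M+k$. This leaves at most $\exp(O(\epsilon\ln(1/\epsilon))L)$ choices for the outputs before $t_1$. Moreover, for $t\le L$,

$$\mathbb P(t_1\le t)\le\mathbb P(N(tB)=k)\le(tB/M)^k.$$

Conditioning on $(\mathbf 1_E,t_1)$, which has entropy $O(\ln L)$, gives

$$H(Y^L|S)/L\le R_0+O(\epsilon\ln(1/\epsilon))+o(1).$$

Now let $\epsilon\to0$.

*Unconstrained capacity.* For $k=1$, the converse argument for Theorem 1(a) applies unchanged and gives $C(1)\le R_0+o(1)$.

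For $k\ge2$, modify the sweep between the discovery of the first and the last path. In each such sweep slot, with probability $\epsilon$, divert one direction to a located path. This period has expected length at least $cL$, where $c>0$ does not depend on $\epsilon$. By the law of large numbers, the final phase is delayed by $O(\epsilon L)+o(L)$ slots. As in case (b), the data are determined by $S$, $Y^L$ and $O(\ln L)$ further nats. The rate is therefore at least $R_0+c\,h(\epsilon)-O(\epsilon)-o(1)$. Since $h(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$, this exceeds $R_0$ by a positive constant for small fixed $\epsilon$. ∎

## IV. Conclusion

We determined the large-array capacity-distortion function of the noiseless multipath BBP channel under the scalings (1), for blocks on the scale of the acquisition time. The simultaneous optimality known for one path persists in two of the four regimes. In the other two it can fail, either because data and search share the peak power or because they need different angular resolutions. At fixed peak cost, two paths already suffice for a tradeoff.

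The full function remains open on the lines $\beta=\theta$ and $\beta+\theta=1$, for $\theta=1$, and with noise or unequal path gains. The decoder in Lemma 5 uses exhaustive search, and an efficient replacement would also be of interest.
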